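\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mH}{\mathbb{H}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bi}{{\bf i}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Exact Recovery under Partial-Component Sampling:\\ a proof from the largest error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monajemi, Donoho, Hoch and Schuyler showed that a $k$-sparse hypercomplex NMR spectrum is recovered by convex optimization when $k<(1+\mu_{\mH}^{-1})/2$, where $\mu_{\mH}$ is the {\it hypercomplex coherence} of the normalized acquisition matrix. We prove this with two inequalities, testing the data at just one frequency: the one where the error is largest. The argument needs no dual certificate, no null space property, and no summation over rows of the Gram matrix. It also proves more: it is enough that each peak of the point spread function exceed the sum of its $2k-1$ largest sidelobes. Finally, an explicit $5\times5$ schedule shows that the normalization must be applied in the reconstruction as well as in the coherence. Otherwise the statement is false, even for $k=1$.
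\end{abstract}

\end{frontmatter}

\section{Introduction}

A $d$-dimensional NMR experiment with phase-sensitive detection produces a hypercomplex number, with $2^d$ real components, at each point of a time grid. Non-uniform sampling (NUS) shortens the experiment by skipping grid points. Random phase detection \cite{RPD} and partial-component sampling (PCS) \cite{PCS} skip individual components. In each case many spectra fit the data, and one wants to know when sparsity singles out the right one.

{\it Coherence} gives a checkable answer. For scalar signals, $\ell_1$ minimization recovers every $k$-sparse vector once the coherence $\mu$ obeys $k<(1+\mu^{-1})/2$ \cite{DE,GN,Fuchs,Tropp}. Versions for vector-valued entries appear in \cite{EKB,BKR,JKNP,PB}. Monajemi, Donoho, Hoch and Schuyler \cite{MDHS} defined a coherence suited to PCS, and their main result, Theorem 6.1, establishes the same threshold for hypercomplex spectra.

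This paper gives a simpler proof of that theorem. Suppose a competing spectrum fits the data, has no greater norm than the true one, and has largest error $M$. Then all its other errors add up to at most $(2k-1)M$. Their sidelobes must cancel the largest error, so $M\le(2k-1)\mu M$, and $M=0$.

Looking at the largest entry is the classical way to show that a diagonally dominant matrix is invertible \cite{Taussky,FV}. The bound on the total error is also known; see Tang and Nehorai \cite[Corollary 1]{TN}. Our observation is that these two facts, each proved here in a line, already make up the entire proof.

\section{Acquisition and Coherence in Real Coordinates}\label{sec:setup}

Let $\mH_d$ be the commutative real algebra with generators $\bi_1,\dots,\bi_d$ obeying $\bi_r^2=-1$. Taking the $2^d$ products of distinct generators as an orthonormal basis identifies $\mH_d$ with $\mR^{2^d}$. We write $|\cdot|$ for the Euclidean norm.

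A {\it spectrum} $\bx$ assigns an element $x(m)\in\mH_d$ to each of the $N=T_1\cdots T_d$ frequencies $m\in\mZ_{T_1}\times\dots\times\mZ_{T_d}$. Up to a constant factor, which plays no role below, its time signal is
\[
f(t)=\sum_m e_m(t)\,x(m),\qquad
e_m(t)=\prod_{r=1}^d\Big(\cos\frac{2\pi m_rt_r}{T_r}+\bi_r\sin\frac{2\pi m_rt_r}{T_r}\Big).
\]
A PCS schedule specifies, for each {\it indel} $(t_1,\dots,t_{d-1})$, which real components of $f$ are recorded. Enumerating the frequencies, we can write the data as
\[
\by=A\bx=\sum_{j=1}^N A_j\,x(j),
\]
where each $A_j$ is a real $n\times2^d$ matrix. The Gram blocks are $G^{i,j}=A_i^TA_j$. We call $\bx$ {\it $k$-sparse} if at most $k$ of its entries are nonzero, and take $k\ge1$, the case $k=0$ being trivial. The reconstruction rule is
\[
(P_{\mH,1})\qquad \min\ \|\bx\|_{\mH,1}=\sum_j|x(j)|\quad\text{subject to}\quad A\bx=\by .
\]

Write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme singular values. We say $A$ is {\it normalized} if $\sigma_{\min}(G^{i,i})=1$ for every $i$. Its {\it hypercomplex coherence} \cite{MDHS} is then
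\[
\mu_{\mH}=\max_{i\ne j}\sigma_{\max}(G^{i,j}).
\]
A raw acquisition matrix $A$ is first replaced by a normalized matrix $AD$, with $D$ diagonal and invertible. If some $G^{i,i}$ is singular, one sets $\mu_{\mH}=\infty$ and there is nothing to prove.

The proof in \cite{MDHS} begins by making the same replacement in $(P_{\mH,1})$, and we state the theorem accordingly. In the original coordinates this means minimizing $\|D^{-1}\bx\|_{\mH,1}$. Section \ref{sec:examples} shows that this convention makes no difference for NUS and cannot be dropped for general PCS.

\section{The traditional arguments}

Earlier proofs of the threshold mostly follow one of two routes.

\begin{itemize}
\item[+] {\bf Inversion on the support} \cite{Fuchs,Tropp,EKB}. One shows that the Gram matrix of the support is invertible and bounds its inverse by a Neumann series. One then verifies a dual certificate or an exact recovery condition, and deduces uniqueness from it.

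\item[+] {\bf Concentration on the support} \cite{DH,DE,GN,BKR,MDHS}. One shows that failure produces a null vector with at least half its norm on the support; this is the null space property. For each index of the support, one rearranges the corresponding row of the Gram equations to bound that entry by a fraction $\mu/(1+\mu)$ of the norm. One then adds these $k$ bounds and compares the total with $1/2$.
\end{itemize}

The second route is the shorter, and is the simplest earlier proof we know. The proof below uses one row of the Gram equations as it stands, with no rearranging or adding of rows. The support enters only through its size.

\section{Sparse Recovery from the Largest Error}

\begin{thm}[{\cite[Theorem 6.1]{MDHS}}]\label{thm:main}
Let $A$ be normalized, let $\bx_0\in\mH_d^N$ be $k$-sparse, and let $\by=A\bx_0$. If
\[
k<(1+\mu_{\mH}^{-1})/2,\qquad\text{that is,}\qquad(2k-1)\mu_{\mH}<1,
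\]
then $\bx_0$ is the unique solution of $(P_{\mH,1})$.
\end{thm}

\begin{proof}
Suppose $A\bx=\by$ and $\|\bx\|_{\mH,1}\le\|\bx_0\|_{\mH,1}$. Let $v(i)$ be a largest entry of $\bv=\bx-\bx_0$, and put $M=|v(i)|$. The numbers $|v(j)|$ and $|x(j)|-|x_0(j)|$ both lie in $[-M,M]$, and they are equal wherever $x_0(j)=0$. Hence
\begin{equation}\label{eq:total}
\sum_j|v(j)|\le\|\bx\|_{\mH,1}-\|\bx_0\|_{\mH,1}+2kM\le2kM .
\end{equation}
Since $A_i^TA\bv=0$,
\begin{equation}\label{eq:row}
M\le|G^{i,i}v(i)|=\Big|\sum_{j\ne i}G^{i,j}v(j)\Big|\le\mu_{\mH}\,(2k-1)M .
\end{equation}
So $M=0$, and $\bx=\bx_0$.
\end{proof}

That is the whole proof; nothing below is needed for it.

Because only one row is used, its entries need not all be replaced by their maximum, and the scale of the other rows is irrelevant. This gives a stronger statement, valid for raw as well as normalized matrices. Call $\sigma_{\min}(G^{i,i})$ the {\it peak} at frequency $i$, and the numbers $\sigma_{\max}(G^{i,j})$, $j\ne i$, its {\it sidelobes}. For normalized $A$, the sidelobes are the off-diagonal values of the hypercomplex point spread function of \cite{MDHS}.

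\begin{thm}\label{thm:lobes}
Let $A$ be any acquisition matrix. Suppose each peak exceeds the sum of its $2k-1$ largest sidelobes (of all of them, if there are fewer). Then every $k$-sparse $\bx_0$ is the unique solution of $(P_{\mH,1})$ with $\by=A\bx_0$.
\end{thm}

\begin{proof}
Take $\bv$, $i$ and $M$ as before; (\ref{eq:total}) still holds. Put $h_j=\sigma_{\max}(G^{i,j})$. Let $L$ index the sidelobes of $i$ named in the hypothesis, and let $\tau$ be the largest remaining sidelobe, or $0$ if none remains. In place of (\ref{eq:row}) we get
\[
\sigma_{\min}(G^{i,i})\,M\le\sum_{j\ne i}h_j|v(j)|
\le\sum_{j\in L}(h_j-\tau)M+\tau(2k-1)M=M\sum_{j\in L}h_j ,
\]
and again $M=0$.
\end{proof}

\section{Examples}\label{sec:examples}

We now examine the role of normalization. In this section $A$ is the raw matrix, $\lambda_i=\sigma_{\min}(G^{i,i})$, and we normalize by dividing $A_i$ by $\sqrt{\lambda_i}$. Thus
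\begin{equation}\label{eq:rawmu}
\mu_{\mH}=\max_{i\ne j}\frac{\sigma_{\max}(G^{i,j})}{\sqrt{\lambda_i\lambda_j}} .
\end{equation}
In raw coordinates, Theorem \ref{thm:main} concerns the objective $\sum_j\sqrt{\lambda_j}\,|x(j)|$. For the unweighted objective, Theorem \ref{thm:lobes} gives recovery whenever
\[
(2k-1)\,\mu_{\mH}\sqrt{\max_j\lambda_j\big/\min_j\lambda_j}<1 .
\]

\subsection{Full-component sampling}

Multiplication by $e_m(t)$ is an orthogonal map of $\mH_d$. Under NUS, therefore, every $G^{i,i}$ is the identity times the number of sampled grid points. All the weights are equal, and Theorem \ref{thm:main} applies to the raw matrix unchanged.

\subsection{A schedule for which the weights are needed}

In \cite{MDHS} normalization is treated as involving no loss of generality. This suggests that the threshold might also hold for the raw matrix with the unweighted objective. It does not.

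\begin{prop}\label{prop:counter}
There is a PCS schedule with $\mu_{\mH}<1$ in (\ref{eq:rawmu}), and a $1$-sparse spectrum $\bx_0$, such that $\bx_0$ does not minimize $\|\bx\|_{\mH,1}$ subject to the raw constraint $A\bx=A\bx_0$.
\end{prop}

\begin{proof}
Take $d=3$ and $(T_1,T_2,T_3)=(5,5,1)$, so that indels $t$ and frequencies $m$ range over $\mZ_5^2$. Write each $u\in\mH_3$ as
\[
u=u_0+u_1\bi_1+u_2\bi_2+u_3\bi_1\bi_2,\qquad u_r\in\mR+\mR\bi_3 .
\]
The $u_r$ are the four complex reads of quadrature detection (scheme S4 of \cite{MDHS}). The schedule records
\begin{itemize}
\item[+] reads $0$ and $3$ at all $25$ indels;
\item[+] read $1$ at the four indels $(\pm2,\pm2)$;
\item[+] read $2$ at the two indels $\pm(1,1)$.
\end{itemize}

{\it Failure of recovery.} Let $\bx_1$ equal $\bi_1/2$ at the frequencies $\pm(1,1)$ and vanish elsewhere. Its norm is $1$, and its signal is
\[
\bi_1\cos\frac{2\pi t_1}{5}\cos\frac{2\pi t_2}{5}-\bi_2\sin\frac{2\pi t_1}{5}\sin\frac{2\pi t_2}{5}.
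\]
On every recorded read this agrees with the constant signal $\alpha\bi_1-\beta\bi_2$, where
\[
\alpha=\cos^2\frac{4\pi}5=\frac{3+\sqrt5}{8}>\frac35,\qquad
\beta=\sin^2\frac{2\pi}5=\frac{5+\sqrt5}{8}>\frac45 .
\]
The spectrum $\bx_0$ of that constant signal is $1$-sparse and has norm $\sqrt{\alpha^2+\beta^2}>1$. So it is not a minimizer.

{\it Coherence.} Let $R$ be the automorphism of $\mH_3$ that negates $\bi_1$ and $\bi_2$ and fixes $\bi_3$. It is an orthogonal involution, $Re_m(t)=e_{-m}(t)$, and $(\Id+R)/2$ projects onto reads $0$ and $3$. Let $B_mu$ list the six recorded values of reads $1$ and $2$ of the signal $e_m(t)u$. Then
\[
\sigma_{\max}(B_m)\le\sqrt6,\qquad\sigma_{\max}(B_0)=2,\qquad B_{-m}R=-B_m .
\]
From $\sum_te_m(t)=25\,\delta_{m,0}$ we obtain
\[
G^{m,\ell}=\tfrac{25}{2}\big(\delta_{m,\ell}\,\Id+\delta_{m,-\ell}\,R\big)+B_m^TB_\ell .
\]
The eigenvalues of $G^{0,0}$ are $25$, $4$ and $2$, so $\lambda_0=2$. For $m\ne0$, the lemma in the Appendix shows that $B_m$ is injective, so $\lambda_m>25/2$. There are three kinds of pairs of distinct frequencies.
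\begin{itemize}
\item[+] For $\{0,m\}$, we have $\sigma_{\max}(G^{0,m})\le2\sqrt6<5<\sqrt{\lambda_0\lambda_m}$.
\item[+] For $\{m,-m\}$, the symmetric matrix $G^{m,-m}R=\frac{25}2\Id-B_m^TB_m$ has its eigenvalues in $[\frac{13}2,\frac{25}2]$. Hence $\sigma_{\max}(G^{m,-m})\le\frac{25}2<\sqrt{\lambda_m\lambda_{-m}}$.
\item[+] For any other pair, $\sigma_{\max}(G^{m,\ell})\le6<\sqrt{\lambda_m\lambda_\ell}$.
\end{itemize}
Thus $\mu_{\mH}<1$, which is the threshold condition for $k=1$.
\end{proof}

\section{Discussion}

The proofs of Donoho and Elad \cite{DE} and Gribonval and Nielsen \cite{GN} were already short, and the Gram row estimate behind (\ref{eq:row}) is the one they use. The simplification lies in choosing the row first, after which the concentration argument is unnecessary.

The closest earlier work is that of Tang and Nehorai \cite{TN}. They derive (\ref{eq:total}) from the concentration inequality and use it in performance bounds computed by semidefinite programming. Theorem \ref{thm:main} can be extracted from their framework by inserting the matrices $A_i(G^{i,i})^{-1}/(1+\mu_{\mH})$ into their Proposition 2. Juditsky and Nemirovski \cite{JN} likewise classify errors by their largest entry, in order to design estimators, and Lounici \cite{Lounici} bounds the largest error under a stronger coherence assumption. Coherence conditions that avoid normalization, by comparing each Gram row with its own diagonal block, are found in \cite{JKNP,PB}.

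Adding $k$ rows together also loses information. For a normalized matrix, let $\mu_1(r)$ be the greatest sum of at most $r$ sidelobes of one peak. In the scalar case both traditional routes lead to the condition $\mu_1(k-1)+\mu_1(k)<1$; see \cite{Tropp} and \cite[Chapter 5]{FR}. Theorem \ref{thm:lobes} asks only for $\mu_1(2k-1)<1$, and
\[
\mu_1(2k-1)\le\mu_1(k-1)+\mu_1(k).
\]
For $k\ge2$, a single sidelobe of height $1/2$ violates the older condition, while ours tolerates it if the other sidelobes are small. We are not aware of an earlier statement of Theorem \ref{thm:lobes} or of Proposition \ref{prop:counter}.

\section{Concluding remarks}

The coherence threshold is a statement of diagonal dominance: a competitor's errors can add up to no more than $2k$ copies of the largest one, and $2k-1$ sidelobes are too weak to cancel a peak. Neither the hypercomplex product nor the Fourier structure enters this argument. They matter for the heights of the peaks, which under PCS can vary with frequency. When they do, the reconstruction should be weighted as in Theorem \ref{thm:main}, or the schedule checked against Theorem \ref{thm:lobes}.

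\begin{thebibliography}{99}

\bibitem{RPD} M.~W. Maciejewski, M. Fenwick, A.~D. Schuyler, A.~S. Stern, V. Gorbatyuk, J.~C. Hoch, Random phase detection in multidimensional NMR, Proc. Natl. Acad. Sci. USA 108 (2011).

\bibitem{PCS} A.~D. Schuyler, M.~W. Maciejewski, A.~S. Stern, J.~C. Hoch, Formalism for hypercomplex multidimensional NMR employing partial-component subsampling, J. Magn. Reson. 227 (2013).

\bibitem{DE} D.~L. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl. Acad. Sci. USA 100 (2003).

\bibitem{GN} R. Gribonval, M. Nielsen, Sparse representations in unions of bases, IEEE Trans. Inform. Theory 49 (2003).

\bibitem{Fuchs} J.-J. Fuchs, On sparse representations in arbitrary redundant bases, IEEE Trans. Inform. Theory 50 (2004).

\bibitem{Tropp} J.~A. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inform. Theory 50 (2004).

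\bibitem{EKB} Y.~C. Eldar, P. Kuppinger, H. B\"olcskei, Compressed sensing of block-sparse signals: uncertainty relations and efficient recovery, arXiv:0906.3173.

\bibitem{BKR} P. Boufounos, G. Kutyniok, H. Rauhut, Sparse recovery from combined fusion frame measurements, IEEE Trans. Inform. Theory 57 (2011); arXiv:0912.4988.

\bibitem{JKNP} A. Juditsky, F. K{\i}l{\i}n\c{c} Karzan, A. Nemirovski, B. Polyak, Accuracy guaranties for $\ell_1$ recovery of block-sparse signals, Ann. Statist. 40 (2012); arXiv:1111.2546.

\bibitem{PB} G. Pope, H. B\"olcskei, Sparse signal recovery in Hilbert spaces, arXiv:1205.4583.

\bibitem{MDHS} H. Monajemi, D.~L. Donoho, J.~C. Hoch, A.~D. Schuyler, Incoherence of partial-component sampling in multidimensional NMR, arXiv:1702.01830.

\bibitem{Taussky} O. Taussky, A recurring theorem on determinants, Amer. Math. Monthly 56 (1949).

\bibitem{FV} D.~G. Feingold, R.~S. Varga, Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem, Pacific J. Math. 12 (1962).

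\bibitem{TN} G. Tang, A. Nehorai, Fixed point theory and semidefinite programming for computable performance analysis of block-sparsity recovery, arXiv:1110.1078.

\bibitem{DH} D.~L. Donoho, X. Huo, Uncertainty principles and ideal atomic decomposition, IEEE Trans. Inform. Theory 47 (2001).

\bibitem{JN} A. Juditsky, A. Nemirovski, Recovering linear images of sparse signals from indirect observations, arXiv:2609.06182.

\bibitem{Lounici} K. Lounici, Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators, Electron. J. Stat. 2 (2008); arXiv:0801.4610.

\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\end{thebibliography}

\section*{Appendix}

The following calculation is used only in Proposition \ref{prop:counter}.

\begin{lem}[injectivity of the six extra reads]
If $m\in\mZ_5^2$ is nonzero and $B_mu=0$, then $u=0$.
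\end{lem}

\begin{proof}
Put $C_r=\cos(2\pi m_rt_r/5)$ and $S_r=\sin(2\pi m_rt_r/5)$ for $r=1,2$. At the six indels concerned, $C_r$ never vanishes, and $S_r$ vanishes exactly when $m_r=0$. Reads $1$ and $2$ of $e_m(t)u$ are
\begin{align}
&u_0S_1C_2+u_1C_1C_2-u_2S_1S_2-u_3C_1S_2,\label{eq:read1}\\
&u_0C_1S_2-u_1S_1S_2+u_2C_1C_2-u_3S_1C_2.\label{eq:read2}
\end{align}
Across the indels $(\pm2,\pm2)$ the signs of $S_1$ and $S_2$ change independently, so each of the four terms of (\ref{eq:read1}) vanishes separately. If $m_1$ and $m_2$ are both nonzero, this gives $u=0$.

If $m_2=0$, it gives $u_0=u_1=0$. Then (\ref{eq:read2}) at $\pm(1,1)$ reads $u_2C_1\mp u_3S_1=0$, so $u_2=u_3=0$.

If $m_1=0$, it gives $u_1=u_3=0$. Then (\ref{eq:read2}) at $\pm(1,1)$ reads $u_2C_2\pm u_0S_2=0$, so $u_0=u_2=0$.
\end{proof}

\end{document}
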